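# How Much Does Parking Matter? Optimal Delivery on a Large Grid beyond the TSP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Capacitated Delivery Problem with Parking (CDPP), a driver searches for parking and then serves customers on foot, carrying at most $q$ packages at a time. Reed, Campbell, and Thomas study a complete grid of $n$ customers with a uniform search time and with driving at least as fast as walking. They find the search time at which parking at every customer stops being optimal. We determine how far the cost can be reduced beyond that threshold in the same model.

For $q=2$ and every fixed search time, we find the optimal value up to a boundary term $O(\sqrt n)$. The optimal pattern changes infinitely often. If driving time is positive, there are infinitely many intervals of search times on which no lattice of parking spots is asymptotically optimal. For $q=1$, we find the optimal value to the same accuracy outside two explicit bounded intervals. Inside them, our bounds on the cost per customer differ by less than 1.2%. For every $q$, we give the cost per customer on large grids with an additive error that vanishes as the search time grows relative to $q^2$.

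## 1 Introduction

A delivery driver in a city may need several minutes to find each parking spot. Reed et al. (2021) study this delay through the CDPP, which minimizes the total time spent driving, searching for parking, and walking. On a complete grid with $q\le3$, they determine when a Traveling Salesman Problem (TSP) solution that parks at every customer is optimal.

Under their urban parameters, this threshold is below two minutes, whereas their urban search time is nine minutes. In the range where parking matters most, their analysis rules out one solution but does not identify the optimum. Reed et al. (2022) observe a linear trend in the optimal value as the grid grows. This paper determines the slope.

Throughout, the customers form a complete grid, the search time is uniform, and driving is at least as fast as walking. The contributions are as follows:

- For $q=2$, we find the limiting cost per customer at every search time, with constructions that attain it.
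- For $q=2$ and positive driving time, we show that lattices of parking spots are asymptotically suboptimal on infinitely many intervals of search times.
- For $q=1$, we find the limiting cost per customer outside two bounded intervals and give close bounds inside them.
- For every $q$, we find the leading and constant terms of the cost per customer at large search times.

Section 2 reviews related work. Section 3 gives the model and two general bounds. Sections 4, 5, and 6 treat $q=2$, $q=1$, and general $q$, respectively. Section 7 concludes. The remaining proofs are in Appendix A.

## 2 Literature Review

The closest results are Claims 1 and 2 of Reed et al. (2021). In the units of Section 3, they show that parking at every customer is optimal exactly when $p\le2-d$ for $q\le2$, and exactly when $p\le\frac43-d$ for $q=3$. For $q\le2$, their threshold is the first breakpoint of the functions found here.

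A second line of work locates facilities joined by a tour when demand is continuous and each customer is served separately. Carlsson and Jia (2015) solve limiting regimes. Xie and Ouyang (2015) study Euclidean and rectilinear layouts. Chen and Xie (2026) prove that a lattice with hexagonal cells is asymptotically optimal in the Euclidean case. The CDPP on a grid differs because customers share walks and because parity restricts how service regions fit together.

Zeng et al. (2019) study paths whose stops cover a grid within a given radius, with no cost for walking. They obtain lower bounds from the overlap between regions covered by consecutive stops, as do Chen and Xie (2026). Lemma 2 applies their idea to prices on customers. These prices refine the radial bound of Haimovich and Rinnooy Kan (1985), whose tour partitioning we also use.

For $q=1$, overlaps between consecutive stops are not enough. We use inclusion–exclusion over a Delaunay complex, an idea from Naiman and Wynn (1992) and Edelsbrunner (1995). One of our patterns is the diamond tiling of Golomb and Welch (1970).

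## 3 CDPP on a Complete Grid

### 3.1 Problem Description and Notation

The customers are $C=\{1,\dots,\sqrt n\}^2$, each with one package, and the depot is at $(0,0)$. Distance is $|(x,y)|=|x|+|y|$. The vehicle may park at any customer, and we call a location where it parks a *stop*. From each stop, the driver makes closed walks that serve at most $q$ customers each.

The unit of time is the time to walk one block. Driving one block takes $d\in[0,1]$, and each stop takes a search time $p\ge0$. Loading adds a constant and is omitted. Let $\mathrm{OPT}_q$ be the minimum completion time. Unless stated otherwise, constants in $O(\cdot)$ may depend on $p$ and $q$.

Write $t_+=\max(t,0)$. The ball $B_r=\{z\in\mathbb Z^2:|z|\le r\}$ has $b_r=2r^2+2r+1$ points.

### 3.2 Upper and Lower Bounds

A *pattern* is a doubly periodic plan for serving $\mathbb Z^2$. Each stop serves a finite cell containing it, and the stops lie on parallel periodic driving routes. The pattern has parameters $(N,a,W)$ if, on average per stop, it serves $N$ customers, drives $a$ blocks, and walks $W$ blocks. Its *value* is $(p+ad+W)/N$.

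**Lemma 1.** *If a pattern has value $\mu$, then $\mathrm{OPT}_q\le\mu n+O(\sqrt n)$.*

To see this, keep the cells contained in $C$ and drive their routes in alternating directions. The other customers are within bounded distance of the boundary. Parking at each of them, joining the routes, and returning to the depot take $O(\sqrt n)$ in total.

A *price function* is a nondecreasing unbounded function $c$ on $\{0,1,2,\dots\}$ with $c(0)=0$ and the following property. Every feasible walk from a stop $s$ has length at least the sum of $c(|z-s|)$ over the customers $z$ that it serves. Given $\mu\ge0$, define
$$h(t)=(\mu-c(t))_+,\qquad H=\sum_{z\in\mathbb Z^2}h(|z|),\qquad \Gamma=\sum_{j\ge0}\min\{d,h(\lceil j/2\rceil)\}.$$

**Lemma 2.** *If $p\ge H-\Gamma$, then $\mathrm{OPT}_q\ge\mu n-\Gamma$.*

## 4 What Is Optimal with Two Packages?

For $r\ge0$, let
$$N_r=2(r+1)^2-(-1)^r,\qquad W_r=\tfrac13r(r+1)(4r+5)+\big(2r+1-(-1)^r\big)\big(r+\tfrac32\big).$$
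We construct a *wide* pattern for each $r\ge0$ and a *narrow* pattern for each $r\ge1$. Their parameters are, respectively,
$$(N_r,\ 2r+1,\ W_r)\qquad\text{and}\qquad(N_r-4,\ 2r-1,\ W_r-4(r+1)).$$
Let $\Phi_2(p)$ be the least value of these patterns. Claim 1 shows that no other solution improves on them, apart from boundary effects.

**Claim 1.** *Assume $q=2$. For every $p\ge0$ and $d\in[0,1]$,*
$$\Phi_2(p)\,n-O(1)\le\mathrm{OPT}_2\le\Phi_2(p)\,n+O(\sqrt n).$$
*For $r\ge1$, the narrow pattern attains $\Phi_2$ when $r+1\le\Phi_2\le r+1+d/2$. The wide pattern attains it when $r+1+d/2\le\Phi_2\le r+2$.*

| Search time $p$ | Customers per stop | $\Phi_2(p)$ |
|---|---|---|
| $[0,\ 2-d]$ | 1 | $p+d$ |
| $[2-d,\ 2+\frac32d]$ | 5 | $(p+d+8)/5$ |
| $[2+\frac32d,\ 11-3d]$ | 9 | $(p+3d+16)/9$ |
| $[11-3d,\ 11+\frac72d]$ | 13 | $(p+3d+28)/13$ |
| $[11+\frac72d,\ 28-5d]$ | 17 | $(p+5d+40)/17$ |
| $[28-5d,\ 28+\frac{19}2d]$ | 29 | $(p+5d+88)/29$ |
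| $[28+\frac{19}2d,\ 61-7d]$ | 33 | $(p+7d+104)/33$ |

*Table 1: The first seven optimal patterns for $q=2$.*

The larger patterns mix several cell shapes and use unevenly spaced routes. With 13 customers per stop, for example, the spacings repeat as $5,4,4$. The next corollary shows that a lattice cannot replace such a pattern.

**Corollary 1.1.** *Assume $q=2$, $d>0$, and $r+1<\Phi_2(p)<r+1+d/2$ for an integer $r\ge2$. Fix a lattice $\Lambda\subseteq\mathbb Z^2$. No sequence of solutions whose stops are the customers in a translate of $\Lambda$ has completion time $\Phi_2(p)n+o(n)$.*

Now consider the urban parameters of Reed et al. (2021). Walking a block takes 1.4 minutes, and $d=0.625$. The third row of Table 1 applies to search times from about 4.1 to 12.8 minutes. It is attained by parking at the center of each $3\times3$ square. At nine minutes, the limiting cost is 3.78 minutes per customer, against 9.88 for the TSP solution.

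**Insight 1.** *On a large grid with these urban parameters and $q=2$, the greatest possible saving over parking at every customer is about 62%, excluding loading. The same pattern stays optimal over a threefold range of search times.*

## 5 What Is Optimal with One Package?

Let $V_r=\sum_{z\in B_r}2|z|=\frac43r(r+1)(2r+1)$. For each pair $(\delta,e)$ in Table 2, we construct a pattern with parameters
$$(b_r-e,\ \ 2r+1-\delta,\ \ V_r-2re).$$
Let $\Phi_1(p)$ be the least value of these patterns.

| Radius | Pairs $(\delta,e)$ |
|---|---|
| $r=0$ | $(0,0)$ |
| $r=1$ | $(2,2),\ (0,0)$ |
| $r=2$ | $(2,3),\ (1,1),\ (0,0)$ |
| $r\ge3$ | $(2,r+2),\ (\frac32,\frac{r+2}2),\ (1,1),\ (0,0)$ |

*Table 2: Patterns for $q=1$.*

**Claim 2.** *Assume $q=1$ and $d\in[0,1]$. Let $I=(12-3d,\,12+8d)\cup(38-5d,\,38+2d)$. Then,*

*(a) if $p\notin I$, then $\mathrm{OPT}_1=\Phi_1(p)\,n+O(\sqrt n)$;*

*(b) if $p\in I$, then $(\Phi_1(p)-d/22)\,n-O(\sqrt n)\le\mathrm{OPT}_1\le\Phi_1(p)\,n+O(\sqrt n)$.*

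The cost per customer is at least 4 on $I$, so the gap in (b) is below 1.2%. In the pattern with $\delta=\frac32$, the vehicle zigzags with steps of two different lengths.

The main difficulty is the lower bound. A step of length $2r-1$ leaves a notch on each side, between the two balls of radius $r$. Because of parity, a third ball cannot fill such a notch exactly. Lemma 3 in the appendix measures the resulting loss.

## 6 Larger Capacities

Let $\gamma_q=2\lfloor q^2/4\rfloor/q^2$. Thus $\gamma_q=\frac12$ for even $q$, and $\gamma_3=\frac49$.

**Claim 3.** *Assume $q\ge1$, $d\in[0,1]$, and $p\ge q^2$. As $n\to\infty$, both the lower and upper limits of $\mathrm{OPT}_q/n$ are*
$$\Big(\frac{6p}{q^2}\Big)^{1/3}+\gamma_q+O\Big(\Big(\frac{q^2}{p}\Big)^{1/3}\Big),$$
*where the implied constant is absolute.*

The cube-root term is what continuous location models predict. The constant $\gamma_q$ is the additional cost of collecting distinct grid customers on one walk.

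## 7 Conclusions and Future Work

For $q=2$, the threshold of Reed et al. (2021) is the first in an infinite sequence, and Claim 1 gives the best possible saving per customer at every search time. Two cases are not solved exactly. For $q=1$, a small gap remains on $I$. For $q\ge3$, including the base case $q=3$ of Reed et al. (2021), we obtain only Claim 3. Future work could address these cases and the size of the boundary term.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let the stops be $s_1,\dots,s_k$ in driving order. By shortcutting, we may assume that they are distinct. The walking time is at least
$$\sum_{z\in C}\min_i c(|z-s_i|)\ \ge\ \mu n-\sum_{z\in\mathbb Z^2}\max_i h(|z-s_i|).$$
Nonnegative numbers satisfy $\max_i t_i\le\sum_i t_i-\sum_{i\ge2}\min(t_{i-1},t_i)$. Put
$$a_i=|s_i-s_{i-1}|,\qquad\Omega_i=\sum_z\min\{h(|z-s_{i-1}|),h(|z-s_i|)\}.$$
The completion time is then at least
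$$\mu n+k(p-H)+\sum_{i=2}^k(da_i+\Omega_i).\tag{1}$$

Take a doubly infinite monotone grid path through $s_{i-1}$ and $s_i$. As $z$ runs along it, the larger of its distances to these two stops takes the values $\lceil j/2\rceil$, once for each $j\ge a_i$. Since $h$ is nonincreasing,
$$da_i+\Omega_i\ \ge\ da_i+\sum_{j\ge a_i}h(\lceil j/2\rceil)\ \ge\ \Gamma.\tag{2}$$
Thus (1) is at least $\mu n+k(p-H+\Gamma)-\Gamma\ge\mu n-\Gamma$. ∎

### A.2 Proof of Claim 1

We first construct cells, then stack them into patterns, and finally prove the lower bound. In the construction, $[i,j]$ denotes an interval of integers.

**Cells.** Let $m=r$ for the wide pattern and $m=r-1$ for the narrow pattern. If $m=0$, use single points for $r=0$, and rows of vertical five-point segments with a stop at each center for $r=1$. Assume now that $m\ge1$.

For $L,U\subseteq[-m,m]$, define a cell with its stop at the origin:
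$$Q(L,U)=\{(x,y):|x|\le m,\ \ -(r-|x|)-\mathbf 1_L(x)\le y\le r-|x|+\mathbf 1_U(x)\}.$$
The cell is *admissible* if every column lies in exactly one of $L$ and $U$, with a single exception $\xi$:

- if $r$ is even, then $\xi=0$ and it lies in neither set;
- if $r$ is odd, then $|\xi|\le(r+1)/2$ and it lies in both sets.

We show that an admissible cell without its origin can be partitioned into adjacent pairs. Columns other than $\xi$ have even height. If $\xi=0$, both halves of column 0 also have even height, so vertical pairs suffice.

Otherwise $r$ is odd, and by symmetry we take $\xi>0$. Set $y_{-1}=0$. For $0\le x<\xi$, let $y_x=y_{x-1}-1$ if $x\in U$, and $y_x=y_{x-1}+1$ if $x\in L$. Pair $(x,y_x)$ with $(x+1,y_x)$. We have $y_x\equiv x+1\pmod 2$ and $|y_x|\le x+1\le r-x$. Also, column $\xi$ extends to heights $\pm(r-\xi+1)$. Hence these pairs lie in the cell. The remaining vertical segments have even length:

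- If $0\in U$, column 0 leaves $r+1$ points above and $r-1$ below. The case $0\in L$ is the mirror image.
- If $0<x<\xi$ and $x\in U$, column $x$ loses two adjacent points. Below them are $y_x+r-x$ points, an even number. The case $x\in L$ is again the mirror image.
- Column $\xi$ has odd height and loses one point. Below it are $y_{\xi-1}+r-\xi+1$ points, an even number.

Serving an adjacent pair $z,z'$ takes $|z|+|z'|+1$. The cell is therefore served in time $\sum_{z\ne0}(|z|+\frac12)$. A wide cell consists of $B_r$ and $2r+1-(-1)^r$ points at distance $r+1$, which gives $N_r$ and $W_r$. A narrow cell has two fewer points at each of the distances $r$ and $r+1$, which gives the narrow parameters.

**Stacking.** A *row* consists of the translates of one cell by multiples of $(2m+1,0)$. Place the next row, with sets $L',U'$, at offset $(m,\,2r+1-m+\varepsilon)$, where $\varepsilon\in\{0,1\}$. Column $x$ becomes column $x'=x-m$ if $x\ge0$, and $x'=x+m+1$ if $x<0$. The rows fit without gaps or overlaps exactly when
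$$\mathbf 1_U(x)+\mathbf 1_{L'}(x')=\varepsilon+\mathbf 1_{x<0}\quad\text{for all }x.$$
Writing $M=[-m,m]\setminus U$, we obtain two rules.

- *Rule 0.* If $M\supseteq[0,m]$, we may take $L'=(M\cap[-m,-1])+m+1$.
- *Rule 1.* If $M\subseteq[0,m]$, we may take $L'=(M-m)\cup[1,m]$.

It suffices to stack admissible rows indefinitely. Some set $L$ then recurs, and repeating the intervening rows gives a pattern.

*Even $r$.* Admissibility means $0\notin L$ and $M=L\cup\{0\}$. For $0\le i<m$, applying Rule 1 and then Rule 0 gives
$$[1,i]\ \to\ [-m,i-m]\cup[1,m]\ \to\ [1,i+1].$$
Rule 0 takes $[1,m]$ back to $\emptyset$.

*Odd $r$.* Admissibility means $M=L\setminus\{\xi\}$ for some $\xi\in L$ with $|\xi|\le(r+1)/2$. We maintain a set $Z\subseteq[0,m]$ and apply three operations cyclically. Each deletes one element of $Z$.

1. In a row with $L=Z$, delete some $z$ from $Z$ and take $\xi=z$. Rule 1 gives a row with $L=(Z-m)\cup[1,m]$.
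2. In that row, delete some $z$ from $Z$ and take $\xi=z-m$.
3. Provided $m\in Z$, apply Rule 0. The next row has $L=(Z\setminus\{m\})+1$, which becomes the new $Z$.

A *stage* starts with operation 1 and $Z=[1,m]$, or with operation 2 and $Z\in\{[0,m],[1,m]\}$. It consists of $|Z|$ operations. Suppose $n_j$ of them are of kind $j$. Split $Z$, from left to right, into blocks of sizes $n_1,n_2,n_3$. Let operation $j$ always delete the largest remaining element of block $j$.

Exactly one shift by $+1$ occurs between successive deletions from a block. Each kind of operation therefore deletes the same value throughout the stage:

- Operation 3 deletes $m$, as required.
- Operation 2 deletes $m-n_3$, so $|\xi|=n_3\le\lceil(m+1)/3\rceil$.
- Operation 1 deletes $\lceil m/3\rceil$, $\lfloor(m+1)/3\rfloor$, or $1+\lfloor m/3\rfloor$, respectively, for the three ways to start.

In all cases $|\xi|\le1+\lfloor r/3\rfloor\le(r+1)/2$, since $r$ is odd.

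If the last operation is of kind 1, the next row has $L=[1,m]$ and starts a new stage. If it is of kind 2, the current row has $M=[1,m]$. If it is of kind 3, omit it, so that the current row has $M=[0,m]$. In these last two cases, apply Rule 1 and start a stage at operation 2 with $Z=M$. The stacking thus continues indefinitely, and Lemma 1 gives the upper bound.

**Lower bound.** For $|\theta|\le\frac12$, let $c(0)=0$ and
$$c(t)=t+\tfrac12+\theta(-1)^t\qquad(t\ge1).$$
This is a price function. A single customer costs $2t\ge c(t)$. Two customers at distances $t,t'\ge1$ cost at least $t+t'+1$. They cost at least $t+t'+2$ if $t\equiv t'\pmod2$.

For $p\le2-d$, apply Lemma 2 with $\theta=-\frac12$ and $\mu=p+d$. Here $H=\mu$ and $\Gamma=d$.

Next let $\mu=r+1+A$, with $r\ge1$ and $0\le A\le1$. Choose $\theta$ so that $c(r+1)=\mu$. Then $h(t)=0$ for $t>r$, $h(r)=2A$, and $h(t)\ge2$ for $t<r$.

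A wide cell lies between $B_r$ and $B_{r+1}$, and the prices of each of its pairs sum to the cost of that pair. Hence $H=N_r\mu-W_r$, and
$$H-\Gamma=N_r\mu-W_r-(2r-1)d-2\min(d,2A).$$
Set $p=H-\Gamma$. If $A\ge d/2$, the wide pattern has value $\mu$. If $A\le d/2$, substituting $4A=4\mu-4(r+1)$ shows that the narrow pattern has value $\mu$. Lemma 2 gives the matching bound, so $\mu=\Phi_2(p)$.

The choices $(r,A=1)$ and $(r+1,A=0)$ give the same $\mu$ and $\theta$. Thus $H-\Gamma$ is continuous in $\mu$. It equals $2-d$ at $\mu=2$ and is unbounded, so every $p$ is covered. ∎

### A.3 Proof of Corollary 1.1

Suppose such solutions exist, with $k$ stops, and let $N=N_r-4$. Evaluate them at search times slightly above and below $p$. Comparison with Claim 1 gives $k/n\to1/N$, so $\Lambda$ has index $N$.

By (1), the total slack in (2) is $o(n)$. Here $h(r-1)>d>h(r)>0$, so every step with $a_i\ne2r-1$ has slack bounded away from zero. So does a step of length $2r-1$ that is not parallel to an axis, because a point off the chosen path is then within distance $r$ of both stops.

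Almost all steps are therefore parallel to an axis and of length $2r-1$. By symmetry, $(2r-1,0)\in\Lambda$. The lattice has no shorter nonzero vector, since driving along one would save a constant multiple of $n$ and contradict Claim 1. Hence $2r-1$ divides $N$.

However, $2N\equiv1-2(-1)^r\pmod{2r-1}$. For even $r\ge2$, the residue is $-1$. For odd $r\ge3$, it is $3$ and the modulus is at least 5. Both cases give a contradiction. ∎

### A.4 Proof of Claim 2

Let $K=2r+1$. We use coordinates $(u,v)=(x+y,x-y)$, in which distance is the maximum norm and balls are squares. Integer points with $u\equiv v\pmod2$ are grid points. The other integer points are *block centers*. An integer point is *covered* if it is within distance $r$ of a stop.

#### A.4.1 Constructions

Suppose the stops are at least $2r-1$ apart and cover every grid point. Assign customers to nearest stops. Each stop receives a full copy of $B_{r-1}$, and its other customers are at distance $r$. If $N=b_r-e$, it follows that $W=V_r-2re$.

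Place stops along lines with step $w=(-1,K)$. Obtain each line from the previous one by one of the shifts
$$f^0=(K,1),\qquad f^1=(K,-1),\qquad f^2=(K-1,-2).$$
The function $Ku+v$ is constant on each line. It increases by at least $(K+1)(K-2)$ from one line to the next, so stops are at least $K-2$ apart.

Let $j(v)$ be the integer with $|v-j(v)K|\le r$. At height $v$, the line through the origin covers the points with $|u+j(v)|\le r$. If the next shift is $f$, the number of integer points missed between the two lines is
$$\big(f_u-K+j(v)-j(v-f_v)\big)_+.$$
This is zero for $f^1$ and $f^2$. For $f^0$, the only missed points are $(r+1-j,\,jK-r)$ with $j\in\mathbb Z$, and these are block centers.

A shift $f$ gives $(Kf_u+f_v)/2$ customers per stop. Thus $e=0,1,r+2$ for $f^0,f^1,f^2$, respectively. We obtain four patterns:

- Use only $f^0$ and drive along $w$. This gives $(0,0)$, a tiling by copies of $B_r$.
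- Use only $f^1$ and drive along $f^1+w$. This gives $(1,1)$.
- Use only $f^2$ and drive along $f^2+w$. This gives $(2,r+2)$.
- Alternate $f^2$ and $f^0$, and drive alternately along $f^2+w$ and $-f^2$. This gives $(\frac32,\frac{r+2}2)$.

The two remaining patterns are simpler in the original coordinates. For $r=1$ and the pair $(2,2)$, park at every customer on every third street.

For $r=2$ and the pair $(2,3)$, label $(x,y)$ by $(x\bmod2,\ y\bmod2,\ x+2y\bmod5)$. Park at the labels $(0,0,0)$ and $(1,0,3)$, so that $N=10$. Drive alternately along $(3,0)$ and $(1,-2)$. The stops are at least 3 apart. The first kind covers the labels $(0,0,*)$, $(1,1,\ne0)$, and $(0,1,3)$. The second covers $(1,0,*)$, $(0,1,\ne3)$, and $(1,1,0)$. These are all 20 labels.

#### A.4.2 An overlap inequality

Consider any finite set of stops. Let $m_t(z)$ count the stops within distance $t$ of $z$. Let $E_t=\sum_z(m_t(z)-1)_+$, summed over all grid points of the plane. Let $Y$ count the grid points whose nearest stop is at distance exactly $r+1$.

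**Lemma 3.** *Let $(\lambda,\kappa)$ be $(r,1)$ or $(r+2,0)$, and assume $r+\kappa\ge4$. Define $D(t)=\lambda(t-1)+\kappa$ for $t\ge1$, and $D(t)=0$ otherwise. Then some minimum spanning tree $F$ of the stops, with edge lengths $\ell_f$, satisfies*
$$\sum_{f\in F}D(K-\ell_f)\le E_r+2\lambda E_{r-1}+(2\lambda-1)Y.$$

*Proof.* We reduce the inequality to local inequalities in a plane graph.

**Step 1: The graph.** Perturb the stops by arbitrarily small amounts into general position. The perturbation is used only to define graphs. Lengths and coverage refer to the original positions. An axis-parallel square is *empty* if its interior contains no perturbed stop.

We use standard properties of the Delaunay graph for the maximum norm (Lee and Wong 1980; Chew 1989; see also Bonichon et al. 2012). This graph joins two points when they lie on the boundary of an empty square. It is plane, and its bounded faces are exactly the triangles whose vertices lie on the boundary of an empty square. For each edge, the centers of its empty squares form a connected piece of the bisector. The endpoints of this piece correspond to the triangles on the edge.

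Let $G$ consist of the edges and triangles that have an empty square of side at most $K+\frac12$. Along a bisector, the side of the square decreases from infinity, is constant, and then increases to infinity. Each edge of $G$ therefore has two *ends*. An end is either a triangle of $G$ or a *notch*: an empty square of side $K+\frac12$ with the two stops on adjacent sides.

Let $F$ be a minimum spanning tree of the perturbed stops. It is also minimum for the original stops. Its edges of length at most $2r$ belong to $G$, because a stop inside a smallest square through such an edge would be closer to both endpoints.

**Step 2: Counting.** An edge or triangle of $G$ has *type* $(\alpha,\beta)$ if its bounding box has width $K-\alpha$ and height $K-\beta$. For an edge, $\alpha\equiv\beta\pmod2$, and we call the edge even or odd accordingly. Its $D$-weight, like that of a triangle, is $D(\min(\alpha,\beta))$.

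The integer points within distance $r$ of all its vertices form an $\alpha\times\beta$ array. Among two or three stops, one is extreme in both coordinates. So a nonempty array has a grid point at one of its corners, and it contains $\lceil\alpha\beta/2\rceil$ grid points. At radius $r-1$, both dimensions decrease by two. Define
$$\psi(\alpha,\beta)=\Big\lceil\frac{\alpha\beta}2\Big\rceil+2\lambda\Big\lceil\frac{(\alpha-2)_+(\beta-2)_+}2\Big\rceil-D(\min(\alpha,\beta)).$$

Fix $z$ and $t\le r$, and consider the subgraph induced by the stops within distance $t$ of $z$. By convexity of the square around $z$, every Delaunay triangle enclosed by this subgraph has its vertices among these stops. Such a triangle belongs to $G$, since two of its vertices lie on opposite sides of its empty square. Thus the bounded faces of the subgraph are its triangles. By Euler's formula, its number of edges minus its number of triangles is at most $(m_t(z)-1)_+$.

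Next, extend $F\cap G$ to a maximal spanning forest of $G$. The other edges form a spanning tree of the planar dual. Rooting this tree at the outer face assigns to each triangle a distinct one of its own edges, outside $F$. The $D$-weight of that edge is at least that of the triangle.

Summing the first observation over $z$ and combining it with the second gives
$$E_r+2\lambda E_{r-1}-\sum_{f\in F}D(K-\ell_f)\ \ge\ \sum_{\text{edges of }G}\psi-\sum_{\text{triangles of }G}\psi.\tag{3}$$
Give half of each edge's value $\psi$ to each of its ends. We show that every triangle receives at least its own value, and that the notches together receive at least $-(2\lambda-1)Y$.

**Step 3: Properties of $\psi$.** The function is symmetric, and $\lambda+2\kappa=r+2$. For $\beta\ge1$,
$$\psi(0,0)=\psi(0,\beta)=0,\quad\psi(1,\beta)=\lceil\beta/2\rceil-\kappa,\quad\psi(2,2)=\kappa-r,\quad\psi(3,3)=5-\kappa.$$
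When both arguments are at least 2, increasing either by one increases $\psi$ by at least one. Indeed, the first ceiling increases. If $D$ increases, it does so by $\lambda$, and the second ceiling also increases. Consequently,
$$\psi(\alpha,\beta)\ge\alpha+\beta-(r+4-\kappa)\quad\text{if }\alpha,\beta\ge2,\tag{4}$$
$$\psi(\alpha,\beta)\ge\tfrac12(\max(\alpha,\beta)+1)-\kappa\ge0\quad\text{if }\alpha,\beta\text{ are odd}.\tag{5}$$
Also, $\psi\ge\kappa-r$ always. If $\psi<0$, then $\min(\alpha,\beta)=2$ and $\max(\alpha,\beta)\le r+1$.

**Step 4: Triangles.** No vertex of a Delaunay triangle is interior to its bounding box. After symmetries, one vertex is at a corner of the box and the others are on the two sides away from that corner. A triangle of type $(\alpha,\beta)$, with $\alpha\le\beta$, therefore has edges of types
$$(\alpha,\beta+j),\qquad(\alpha+i,\beta),\qquad(K-i,K-j).$$
Here $0\le i\le K-\alpha$, $0\le j\le K-\beta$, and $i\equiv j\equiv\alpha+\beta\pmod2$. Let $S$ be the sum of $\psi$ over these edges. We show that $S\ge2\psi(\alpha,\beta)$.

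*Case $\alpha\ge2$.* The first two edges contribute at least $2\psi(\alpha,\beta)+i+j$. If the third has negative value, then $i+j\ge K-2\ge r$, which compensates for it.

*Case $\alpha=0$.* The first edge contributes zero. Of the other two, one is even and one is odd, and their first entries sum to $K$. Only the even edge can have negative value. Suppose it does, and let $t\ge2$ be its first entry. By (4) and (5),
$$S\ge(t-r-2+\kappa)+(r+1-t/2-\kappa)\ge0.$$

*Case $\alpha=1$, $\beta$ odd.* All three edges are odd. By (5), the first two each contribute at least $\psi(1,\beta)$, and the third is nonnegative.

*Case $\alpha=1$, $\beta$ even.* The last two edges have all entries at least 2. Using (4), $\beta\ge2$, and $j\le2r-1$,
$$S\ge\Big(\frac{\beta+j+1}2-\kappa\Big)+(2r-5+\beta-j+2\kappa)\ge\beta+r-3+\kappa\ge\beta-2\kappa=2\psi(1,\beta).$$

**Step 5: Notches.** By (5), we need only consider notches of even edges. Suppose such a notch has $s$ on its left side and $s'$ on its top. The integer point nearest its center is $o=(s_u+r+1,\,s'_v-r-1)$. This point is uncovered because the notch is empty. It is a block center because the edge has odd length. Group these notches, in all four orientations, by $o$.

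A *left wall* of $o$ is a stop covering $o-(1,0)$. Such a stop is at $o+(-r-1,t)$, with $|t|\le r$ and $t\equiv r\pmod2$. Define walls on the other sides in the same way. By parity, no stop is at $o+(\pm(r+1),\pm(r+1))$.

On each side that has a wall, keep the one whose perturbed position is innermost. The notches at $o$ correspond exactly to pairs of kept walls on adjacent sides. A left wall at offset $t$ and a top wall at $o+(t',r+1)$ give type $(r-t',r+t)$.

Suppose first that all four sides have walls. The eight type entries are even, lie in $[0,2r]$, and sum to $8r$. Each of the four edges satisfies $\psi(\alpha,\beta)\ge\alpha+\beta-2r$. This is immediate if an entry is zero, and otherwise follows from (4) and $r+\kappa\ge4$. The four notches thus receive a nonnegative total.

Now suppose some side has no wall, and consider a notch at $o$ with $\psi<0$. By symmetry, it uses the left and top walls, and the bottom wall is missing. Then $z=o-(0,1)$ is an uncovered grid point. Since $r+t\le r+1$, the left wall covers $z-(1,0)$, so $z$ is counted in $Y$. Charge the notch to $z$.

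The points $o$ and $z-(1,0)$ are neighbors of $z$ in perpendicular directions, and exactly one is covered. This pair determines the notch. There are four such pairs around $z$, so $z$ is charged at most four times. Each notch receives at least $(\kappa-r)/2$. The notches therefore receive at least $-2(r-\kappa)Y\ge-(2\lambda-1)Y$ in total, and (3) proves the lemma. ∎

#### A.4.3 The lower bound

Use the price function $c(t)=2t$. For $p\le2-d$, Lemma 2 applies with $\mu=p+d$.

For $r\ge1$ and $0\le A\le2$, put $\mu=2r+A$. Then $H=b_r\mu-V_r$ and $\Gamma=Kd-2(d-A)_+$. Define
$$g(A)=\max_{(\delta,e)}(\delta d-eA),\qquad p(A)=H-Kd+g(A),$$
where the maximum is over the pairs in Table 2 for radius $r$. At search time $p(A)$, the best of these patterns has value $\mu$.

Call $A$ *settled* if $\mathrm{OPT}_1\ge\mu n-O(\sqrt n)$ at $p(A)$. Lemma 2 settles every $A$ with $g(A)=2(d-A)_+$. This includes $A=0$, all $A\ge d$, and every $A$ when $r=1$. At $A=0$ and $A=2$ we have $p(A)=H-\Gamma$, so the ranges of $p(A)$ for successive radii join without gaps.

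For $r\ge3$, the breakpoints of $g$ in $(0,d)$ are $A=d/\lambda$, with $(\lambda,\kappa)=(r,1)$ or $(r+2,0)$. At each, $g(A)=d-\kappa A$. We settle this breakpoint whenever $r+\kappa\ge4$.

Consider a solution with $k$ stops. We have
$$h(|z|)=A\mathbf 1_{B_r}(z)+2\sum_{t<r}\mathbf 1_{B_t}(z),$$
and so $\sum_z\max_i h(|z-s_i|)\le kH-AE_r-2E_{r-1}$. Each uncovered customer costs at least $\mu+2-A$. All but $O(\sqrt n)$ of the points counted in $Y$ are customers. The driving route is at least as long as $F$. The completion time is therefore at least
$$\mu n+k(p+Kd-H)+AE_r+2E_{r-1}+(2-A)Y-d\sum_{f\in F}(K-\ell_f)-O(\sqrt n).$$
Use $\lambda A=d\le1$ and $\lambda t\le D(t)+\lambda-\kappa$. By Lemma 3, the last expression is at least
$$\mu n+k\big(p+Kd-H-(d-\kappa A)\big)-O(\sqrt n).$$
The coefficient of $k$ vanishes at $p=p(A)$, so the breakpoint is settled.

As a minimum of affine functions, $\mathrm{OPT}_1$ is concave in $p$. An interval on which $g$ is linear is therefore settled if its endpoints are. Only two intervals remain: $0<A<d$ for $r=2$, and $0<A<d/3$ for $r=3$. Their images under $p(A)$ form $I$. Together with Lemma 1, this proves (a).

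On each remaining interval, concavity bounds the cost below by the chord between the endpoints. The pattern value exceeds the chord most at its single breakpoint. For $r=2$, this is $p=12+2d$, with excess $d/2-5d/11=d/22$. For $r=3$, it is $p=38-d$, with excess $d/5-4d/21=d/105$. This proves (b). ∎

### A.5 Proof of Claim 3

Let $\omega=(6p/q^2)^{1/3}>1$. Implied constants in this proof are absolute.

**Lower bound.** Set $c(0)=0$ and $c(t)=2t/q+\gamma_q$ for $t\ge1$. Consider a closed walk of length $\ell$ serving $j$ customers other than its stop, where $1\le j\le q$. Then $\ell$ is even and $\ell\ge j+1$.

A customer reached at time $\tau$ is at distance at most $\ell/2-|\tau-\ell/2|$. The times are distinct integers, so the distances sum to at most $j\ell/2-\lfloor j^2/4\rfloor$. The prices sum to at most
$$\frac{j\ell}q+j\gamma_q-\frac2q\Big\lfloor\frac{j^2}4\Big\rfloor.$$
For $j=q$, this equals $\ell$. For $j<q$, the last two terms total at most $(j(q-j)+1)/(2q)\le(q-j)\ell/q$. Thus $c$ is a price function.

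Let $y=\omega-9/(q^2\omega)$. If $y<0$, then $\omega<3$ and the claimed lower bound is trivial. Otherwise take $\mu=\gamma_q+y\le\frac32\omega$. With $R=qy/2$ and $m=\lfloor R\rfloor$, the inequality of arithmetic and geometric means gives
$$\sum_{t\ge1}t(R-t)_+=\tfrac16m(m+1)(3R-2m-1)\le R^3/6.$$
There are $4t$ points at distance $t$, so
$$H\le\mu+\frac{q^2y^3}6\le\frac32\omega+\frac{q^2\omega^2y}6=p.$$
Lemma 2 gives a limiting cost of at least $\omega+\gamma_q-9/(q^2\omega)$.

**Upper bound.** Let $r=\lfloor q\omega/2\rfloor$ and $\rho=r+\frac12$. Use the tiling by $B_r$ from Section A.4.1, which drives $2\rho$ blocks per stop. Divide $B_r\setminus\{0\}$ into the four rotations of $T=\{(x,y):x\ge1,\ y\ge0,\ x+y\le r\}$.

A *hook* consists of a corner $z$, the $\lfloor q/2\rfloor$ points directly to its left, and the $\lfloor(q-1)/2\rfloor$ points directly below it. It meets $q$ consecutive diagonals $x-y=\text{const}$ once each. Its translates by the lattice generated by $(1,1)$ and $(q,0)$ therefore partition $\mathbb Z^2$.

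Serve each hook contained in $T$ by walking around the rectangle with corners $0$ and $z$. The distances of its points sum to $q|z|-\lfloor q^2/4\rfloor$. The walk's length $2|z|$ thus equals their total price.

The other customers of $T$ are within distance $q$ of its boundary, so they lie on a walk of length $O(q\rho)$. Split them into consecutive groups of $q$. Serving a group takes at most twice its least distance from the stop, plus twice its stretch of that walk. For a full group, the first term is at most its total price. For the final group, it is at most $2r$.

The walking time for $B_r$ is therefore at most $V_r/q+\gamma_qb_r+O(q\rho)$. Since $b_r\ge2\rho^2$ and $V_r/b_r\le4\rho/3$, the pattern has value at most
$$\frac p{2\rho^2}+\frac{4\rho}{3q}+\gamma_q+O(q/\rho).$$
As a function of $\rho$, the sum of the first two terms has minimum $\omega$ at $q\omega/2$. Our $\rho$ is within $\frac12$ of this point, and the second derivative between them is $O(1/(q^2\omega))$. The value is at most $\omega+\gamma_q+O(1/\omega)$, and Lemma 1 completes the proof. ∎
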